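# From stars to polygons: the cascade of connectivity transitions in the spherical negative perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independently found solutions of a neural network can often be joined by a zero-energy path with a single bend. In the spherical negative perceptron this has been attributed to a star-shaped solution space, which is lost as constraints are added. We determine rigorously what replaces it when the margin $\kappa$ is large and negative. There is a cascade of transitions: $b$ bends join two typical solutions up to the constraint density $(4b+o(1))e^{\kappa^2/2}\ln|\kappa|$, and not beyond. One explicit formula gives the number of bends up to a constant fraction of the density at which the solution space falls apart. We also find the threshold at which $y$ typical solutions cease to have a common center, and show that two bends suffice for arbitrary data up to a density of the same exponential order.

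---

As constraints are added to a random constraint satisfaction problem, its solutions typically split into clusters long before they disappear [1, 2]. Neural networks appear to behave differently. Their minimizers are joined by low-loss paths [3, 4], and a polygonal chain with one bend is usually enough [4]. This raises two questions: when do such paths exist, and why are they so simple?

Existing proofs of mode connectivity assume large width or stability under the removal of neurons [5, 6]. Common centers for finitely many minimizers have been constructed in wide networks [7] and observed in deep ones [8]. These results give sufficient conditions. They do not locate the point at which simple paths cease to exist.

Annesi et al. [9] studied the question in the spherical negative perceptron [10]. Their replica computation predicts a *kernel* of high-margin solutions, each geodesically connected to almost every solution. Their simulations show this structure failing at higher density, and they conjecture that simple connectivity is universal under over-parameterization. Rigorous work on this model includes its capacity at large $|\kappa|$ [11] and its free energy [12]. The topology of perceptron solutions has also been explored by further non-rigorous methods [13, 14].

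Here we compute the least number of bends of a zero-energy path between typical solutions, with matching upper and lower bounds. Complete proofs are in the Supplemental Material (SM).

*The model.* Let $\xi^1,\dots,\xi^P$ be independent $\mathcal N(0,I_N)$ patterns, with $P=\lfloor\alpha N\rfloor$. For $\kappa<0$ the solution space is
$$S=\{x\in\mathbb R^N:\ |x|=1,\ \ \xi^\mu\cdot x\ge\kappa\ \text{ for all }\mu\}.$$
Let $\Phi$ and $\varphi$ be the Gaussian distribution function and density, and put
$$k=|\kappa|,\qquad a=\alpha\Phi(\kappa),\qquad h=\frac{\alpha e^{-k^2/2}}{2\pi}=(1+O(k^{-2}))\frac{ak}{\sqrt{2\pi}}.$$
A fixed point violates about $aN$ constraints. A fixed geodesic enters about $hN$ forbidden caps per unit length. Solutions exist up to $a=(1+o(1))\ln k$ [11].

We always let $N\to\infty$ first, with $\alpha$ and $\kappa$ fixed. A property holds for $y$ *typical solutions* if, with high probability (w.h.p.) over the patterns, it fails for only an exponentially small fraction of $S^y$.

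*The number of bends.* Let $B(x,x')$ be the least number of intermediate vertices of a piecewise geodesic path from $x$ to $x'$ that lies entirely in $S$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $a_0>0$ such that, whenever $1\le\alpha\le a_0/\Phi(\kappa)$, two typical solutions satisfy*
$$\lceil(1-\varepsilon)n\rceil\le B(x,x')\le\lceil(1+\varepsilon)n\rceil,\qquad n=\frac{\alpha e^{-\kappa^2/2}}{4\ln(1/a)}=\frac{\pi h}{2\ln(1/a)}.$$
*The upper bound is attained by a path of length at most $(1+\varepsilon)\pi/2$.*

The hypothesis forces $k$ to be large. For fixed $b\ge1$, paths with $b$ bends disappear at
$$\alpha_b=(4b+o(1))\,e^{\kappa^2/2}\ln|\kappa|.$$
At small fixed $a$, the number of bends is close to $\sqrt{\pi/8}\,|\kappa|\,a/\ln(1/a)$. In the whole range, one connected component carries all but an exponentially small fraction of $S$.

The formula balances energy against entropy. A path of length $\pi/2$ avoids all caps with probability about $e^{-Nh\pi/2}$. Two edges meet nearly independent sets of caps once they are much farther apart than $1/k$. A vertex between edges of length $\ell$ therefore has about $(k\ell)^N$ effectively distinct positions. Equating $b\ln(k\ell)$ with $h\pi/2$ at $\ell=\pi/(2b)$ gives $b\approx n$.

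*Stars with finitely many tips.* A *center* for $x_1,\dots,x_y$ is a point joined to each of them by a geodesic in $S$. A kernel provides a center for every $y$. Centers for a given $y$ have their own threshold.

**Theorem 2.** *Fix $y\ge2$ and $\varepsilon\in(0,1)$, let $|\kappa|$ be large enough, and put*
$$\alpha^\star_y=\frac{2\pi\,e^{\kappa^2/2}\ln|\kappa|}{y\arccos(y^{-1/2})}.$$
*Then $y$ typical solutions have a center if $1\le\alpha\le(1-\varepsilon)\alpha_y^\star$. They have none if $(1+\varepsilon)\alpha_y^\star\le\alpha\le1/(20\,\Phi(\kappa))$.*

The two families of thresholds form one sequence:
$$\dots<\alpha_4^\star<\alpha_3^\star<\alpha_2^\star\sim\alpha_1<\alpha_2<\alpha_3<\dots$$

*Disconnection.* The range of Theorem 1 is optimal up to a constant.

**Theorem 3.** *Fix $a>2/(1-4\Phi(-1))\approx5.474$ and let $|\kappa|$ be large enough. Then $S$ has positive volume w.h.p., and the component of a typical solution has geodesic diameter at most $4/|\kappa|$. Two typical solutions lie in different components.*

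Mode connectivity is thus lost at densities of order $1/\Phi(\kappa)$, a factor of order $\ln|\kappa|$ below capacity. The closest result we know is that of Charbonneau and Michelen [15], who found the order of the void percolation threshold for Poisson balls in high dimension.

*Arbitrary data.* The exponential scale of simple connectivity does not depend on randomness.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\le-2$, let $N$ be large, and take any $P\le cN\kappa^{-4}e^{\kappa^2/2}$ patterns of norm at most $\sqrt N$. Then $B\le2$ for all but a fraction $e^{-cN/\kappa^4}$ of the pairs of solutions.*

*Discussion and conclusions.* Losing the star shape does not disconnect the solutions. The number of solutions that share a center first decreases to two. The number of bends then grows from one to order $|\kappa|$, while the paths stay almost as short as the direct geodesic. Throughout this cascade, typical solutions are almost orthogonal and the entropy equals its annealed value up to a relative error $e^{-c\kappa^2}$ (SM, Sec. I).

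Three questions remain open here. The sharp constants are asymptotic in $\kappa$. The window $a_0<a\le5.474$ is not covered. Finally, the optimal paths come from a second moment argument, and we do not know whether they can be found efficiently.

## Appendix: Definitions and standard tools

**Networks.** Write $d$ for geodesic distance and $\mathrm{vol}$ for normalized surface measure. A *network* is a graph drawn on the sphere with minimal geodesics as edges. Its vertices are the given *terminals* $x_1,\dots,x_y$ and some *free* vertices. The terminals are *almost orthogonal* if $|x_i\cdot x_j|\le1/k$ for $i\ne j$.

**Conventions.** The *mass* of an event concerning one pattern is $\alpha$ times its probability. We write $p=\Phi(\kappa)$, and $Z$ is an independent standard Gaussian. Constants $c,C$ may depend on $\varepsilon$ and $y$. The symbol $o(1)$ refers to $a\to0$ in Theorem 1 and to $k\to\infty$ otherwise. The symbol $o_N$ refers to $N\to\infty$.

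**Gaussian inequalities.** Besides Slepian's lemma, we use the following.

- *Concentration* [16]. Under a standard Gaussian law, possibly conditioned on a convex set, a 1-Lipschitz function deviates by $t$ from its mean or median with probability at most $2e^{-t^2/2}$.
- *Gordon's inequality* [17]. For compact families of unit vectors $u_i,v_j$, a continuous $\psi$, and independent standard Gaussian $G,g,g'$,
$$\mathbb E\min_i\max_j[u_i\cdot Gv_j+\psi_{ij}]\ge\mathbb E\min_i\max_j[g\cdot u_i+g'\cdot v_j+\psi_{ij}].$$
- *Talagrand's inequality* [18]. A law with relative entropy $D$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2D$.
- *Gaussian correlation* [19]. Symmetric convex sets are positively correlated under a centered Gaussian law.

**Hitting probabilities.** By log-concavity, for $k\ge1$ and $x\ge0$,
$$\Phi(\kappa-x)\le pe^{-kx},\qquad\Phi(\kappa+x)\le pe^{(k+1)x}.\tag{1}$$
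Considering $\xi\cdot(x+x')$ gives, for $u>0$,
$$\mathbb P(\xi\cdot x<-u,\ \xi\cdot x'<-u)\le\Phi(-u)\,e^{-u^2d(x,x')^2/8}.\tag{2}$$
On an arc of length $\ell\le\pi$, the event $\xi\cdot w<-u$ occurs on a single interval. Rice's formula therefore gives
$$\mathbb P\big(\min_{\rm arc}\xi\cdot w<-u\big)=\Phi(-u)+\frac{\ell}{2\pi}e^{-u^2/2}.\tag{3}$$
The right side is an upper bound for every real $u$.

Suppose the distances from some point to the points of a compact set $W$ fill a set of Lebesgue measure $\ell$. Collapsing the gaps maps $W$ onto an arc of length $\ell$ without increasing distances. By Slepian's lemma,
$$\mathbb P\big(\min_W\xi\cdot w<-u\big)\ge\frac{\ell}{2\pi}e^{-u^2/2}.\tag{4}$$

---

# Supplemental Material

## I. Typical solutions and the planted ensemble

We first bound the volume of $S$ by adding one pattern at a time, in the manner of Talagrand [20].

**Lemma 1.** *For every $A>0$ there is $c>0$ such that, for large $k$ and $a\le A$, w.h.p.*
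$$\mathrm{vol}(S)\ge\exp[-a(1+e^{-ck^2})N].$$

*Proof.* Choose $q\in(1/\sqrt2,1)$ with $\sqrt{1-q^2}\le e^{-2A-1}$. Add the patterns in turn, and stop if the volume falls below $e^{-2AN}$. A cap of overlap $q$ has volume at most $(1-q^2)^{N/2}$. So before stopping, two uniform solutions have overlap above $q$ with probability at most $e^{-N}$.

Let $R$ be the fraction removed by the next pattern. Write $R^m$ as an average over $m$ independent solutions and apply Slepian's lemma. Conditionally on the past,
$$\mathbb ER^m\le\mathbb E\bar R^m+m^2e^{-N},\qquad\bar R=\Phi\Big(\frac{\kappa-\sqrt qZ}{\sqrt{1-q}}\Big).$$
Note that $-\ln(1-\bar R)\le C(1+Z^2)$. Put $F(R)=\sum_{m\le e^{N/8}}R^m/m$ and $\bar F=-\mathbb E\ln(1-\bar R)$. Then $\mathbb EF(R)\le\bar F+o_N(1)$ and $\mathbb EF(R)^2\le C$.

We have $F(R)=-\ln(1-R)-o_N(1)$ unless $R>1-e^{-N/16}$. In that case $F(R)\ge cN$, which has probability $O(N^{-2})$ at each step. By Kolmogorov's maximal inequality, w.h.p. $-\ln\mathrm{vol}\le P\bar F+o_N(N)$ up to and including the stopping time.

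Finally, $-\ln(1-R)\le R+R^2(1-\ln(1-R))$. Here $\mathbb E\bar R=p$, and $\mathbb E\bar R^2\le pe^{-k^2(1-q)/4}$ by (2). Hölder's inequality with an exponent close to 1 gives $\bar F\le p(1+e^{-2ck^2})$. Thus $\alpha\bar F<2A$, the process does not stop, and the bound follows. ∎

For a tuple $\mathbf x$ of terminals, the *planted law* $\mathbb P_{\mathbf x}$ is the law of the patterns conditioned on $\mathbf x\in S^y$. The next lemma is a version of the transfer principle of [2].

**Lemma 2.** *Fix $y$, let $k$ be large, and let $a\le1/20$. If $y=1$, any fixed bound on $a$ will do. Suppose an event $\mathcal B(\mathbf x)$ satisfies one of the bounds*
$$\mathbb P(\mathcal B(\mathbf x))\le e^{-3yaN}\qquad\text{or}\qquad\mathbb P_{\mathbf x}(\mathcal B(\mathbf x))\le e^{-N/k^{10}}$$
*for large $N$, uniformly over almost orthogonal $\mathbf x$. Then $\mathcal B$ fails for $y$ typical solutions.*

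*Proof.* If all overlaps are at most $1/2$, then (2) and Bonferroni's inequality give
$$\mathbb P(\mathbf x\in S^y)\le\exp[-(ya-e^{-ck^2})N].$$
A uniform pair has $|x\cdot x'|>t$ with probability at most $2e^{-Nt^2/2}$. By Markov's inequality and Lemma 1, w.h.p. the pairs with $1/k<|x\cdot x'|\le1/2$ form an exponentially small fraction of $S^2$. So do those with $|x\cdot x'|>1/2$, since $2a\le1/10<1/8$.

Under either hypothesis, the expected volume of the almost orthogonal tuples in $S^y$ that satisfy $\mathcal B$ is exponentially smaller than the lower bound on $\mathrm{vol}(S)^y$. Apply Markov's inequality again. ∎

## II. Absence of paths and stars above the thresholds

### A. A first moment bound for networks

Let $K$ be large, and put $\delta=1/(kK^2)$ and $\eta=1/(kK)$. Fix the terminals and a graph in which at most $m$ edges are declared *active*. For a placement $W$ of the free vertices, let $H(W)$ be the mass of the patterns that take a value below $\kappa-\eta$ on some active edge.

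**Lemma 3.** *Let $\epsilon\in(0,1)$ and $K\ge K_0(\epsilon)$. Let $\mathcal W$ be a set of placements whose active edges have length at most $\pi-\epsilon$. Assume that:*

1. *$\mathcal W$ is covered by $e^{N\Sigma}$ cells, each confining every free vertex to a ball of radius $\delta$;*
2. *$H(W')\ge H\ge m$ whenever $W'$ is obtained from a member of $\mathcal W$ by moving each free vertex by at most $2\delta$.*

*Then, for large $N$, the probability that some member of $\mathcal W$ has all its active edges in $S$ is at most $\exp[N(\Sigma-(1-\epsilon)H)]$.*

*Proof.* Fix a cell. Let $\Pi$ project onto the span of the terminals and the centers of the cell's balls. The dimension of this span is bounded in $N$. For $W$ in the cell write $w_i=\Pi w_i+\Delta_i$, so that $|\Delta_i|\le\delta$. Let $W'$ have vertices $\Pi w_i/|\Pi w_i|$.

Choose $R$ so that $\{|\Pi\xi|>R\}$ has mass at most $\epsilon/8$. Among the placements $W'$ choose a fine net, of size bounded in $N$. We require that a pattern with $|\Pi\xi|\le R$ which goes below $\kappa-\eta$ on a net point goes below $\kappa-\eta/2$ on the same edge of every $W'$ that the net point represents.

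Fix a net point and let $V$ be the set of these patterns. Its size is binomial with mean at least $(1-\epsilon/4)NH$. For a small $\epsilon'=\epsilon'(\epsilon)$, Chernoff's bound gives
$$\mathbb P(|V|<\epsilon'NH)\le e^{-(1-\epsilon/2)NH}.$$

Now condition on all $\Pi\xi^\mu$ and suppose $|V|\ge\epsilon'NH$. Partition $V$ into sets $V_e$ according to an edge on which the pattern goes below $\kappa-\eta$. Suppose a represented $W$ has its active edges in $S$. For $\xi\in V_e$ there is a point $w$ on the chord of $e$ with $|\Pi w|\ge c_\epsilon$ and
$$\xi\cdot\Pi w<(\kappa-\eta/2)|\Pi w|,\qquad\xi\cdot w\ge\kappa\sqrt{|\Pi w|^2+\delta^2}.$$
Since $k\delta^2=\eta/K^3$, it follows that $\xi\cdot\Delta_i\ge c_\epsilon\eta$ for an endpoint $i$ of $e$.

Let $G_e$ have rows $(1-\Pi)\xi$, for $\xi\in V_e$. We have shown that
$$\Big(\sum_e\|G_e\|_{\rm op}^2\Big)^{1/2}\ge c_\epsilon K\sqrt{|V|}.$$
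The left side is a 1-Lipschitz function of independent Gaussians. Its mean square is at most $2|V|+3mN\le C_\epsilon|V|$. So the inequality has probability at most $2e^{-c_\epsilon K^2|V|}\le e^{-NH}$. Sum over net points and cells. ∎

In each application below, $\epsilon$ is much smaller than $\varepsilon$ and the resulting probability is at most $e^{-chN}$. Since $h/a\to\infty$, Lemma 2 applies.

### B. Stars

Put $L_y=y\arccos(y^{-1/2})$. For orthonormal $x_i$ and any unit vector $w$,
$$\sum_id(w,x_i)\ge L_y.$$
Indeed, with $u_i=(w\cdot x_i)^2$ we have $d(w,x_i)\ge\pi/2-\arcsin\sqrt{u_i}$. The derivative of $\arcsin\sqrt u$ is $(4u(1-u))^{-1/2}$. Since $u_i+u_j\le1$, equalizing two of the $u_i$ cannot decrease $\sum\arcsin\sqrt{u_i}$. Taking $w=x_1$ also shows that $(y-1)\pi/2\ge L_y$.

Declare active the edges of length at most $\pi-\epsilon$. Their union has length at least $L_y-y\epsilon$, by the following cases.

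- If all edges are active and no two overlap, use the preceding inequality.
- If one edge is inactive, the other $y-1$ do not overlap and each has length at least $\pi/2-\epsilon$.
- If two active edges overlap, then $w$ lies in the plane of their terminals. The longer has length at least $\pi/2$, and the other $y-2$ edges have length $\pi/2$.

Delete a small ball around $w$. The edges counted above are then a positive distance apart. A pattern hitting two of them has a projection of norm at least $(1+c)k$ on a space of dimension at most four, an event of mass $o(h)$. By (3), and compactness of the configurations as $k\to\infty$, condition 2 of Lemma 3 holds for almost orthogonal terminals with
$$H=(L_y-y\epsilon-o(1))h.$$

Take $K=\ln k$, so that $\Sigma=\ln(3/\delta)=(1+o(1))\ln k$. The hypothesis $\alpha\ge(1+\varepsilon)\alpha_y^\star$ says that $hL_y\ge(1+\varepsilon)\ln k$. Lemma 3 gives the second half of Theorem 2.

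### C. Paths

Let $b<(1-\varepsilon)n$. We exclude paths with at most $b$ bends. For $b=0$, use (3) and Lemma 2 directly.

For $b\ge1$ put $K=\ln(1/a)$, which is now $O(\ln k)$. Either $h\ge\ln^2k$ or $K\ge(1-o(1))\ln k$. In both cases
$$\min(b,2)\ln k\le(1-\varepsilon+o(1))\,\pi h/2.$$
So $b=1$ is the case $y=2$ of the previous subsection.

Let $b\ge2$. Apply Lemma 3 to all arcs of length 2, with $\Sigma=(2+o(1))\ln k$ and $H=(2-o(1))h$. We may therefore assume that $S$ contains no such arc.

A path that retraces itself has much entropy but meets few caps, so we must exclude such paths before counting. Call an arc *short* if its length is at most $1/h$. Consider the polygons from $x_1$ to $x_2$ in which each edge is either short or contained in $S$. If $B\le b$, one of them has the least possible number $m\le b+1$ of edges. In this polygon,
$$d(\text{edge }i,\text{ edge }j)\ge(|i-j|-2)/h.\tag{5}$$
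Otherwise $|i-j|-2$ short arcs could replace the $|i-j|-1$ edges in between.

Declare active the edges that are not short. Fix $m$ and the integers $L_i=\lceil h\ell_i\rceil$, where $\ell_i$ is the length of edge $i$. The number of choices is bounded in $N$. Let $\mathcal W$ consist of the polygons with these data that satisfy (5) and have edges of length at most 2. Put $L=\sum_{\rm active}L_i$.

Covering the $m-1$ free vertices one after another, and using $\ln L_i\le\ln K+L_i/K$, gives
$$\Sigma\le\sum_{i<m}\ln\frac{CL_i}{h\delta}\le b\,(K+O(\ln K))+\frac LK.$$

We need two lower bounds on $H(W')$. First, the inactive edges of $W'$ have total length at most $2m/h=o(1)$. By (4),
$$H(W')\ge(1-o(1))\pi h/2.$$

Second, mark points at spacing $1/k$ on the active edges. There are at least $ckL/h$ of them. For each marked point $w$,
$$\sum_{w'\text{ marked}}e^{-k^2d(w,w')^2/8}\le C.$$
This holds because an edge at distance $D$ from $w$ contributes at most $Ce^{-k^2D^2/16}$, and (5) holds for $W'$ up to $O(\delta)$. By (2) and the second moment inequality, $H(W')\ge cakL/h\ge c'L$.

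Let $H$ be the larger of the two bounds. Then $H\ge m$ and $\Sigma\le(1-\varepsilon+o(1))H$. Lemma 3 gives the lower bound of Theorem 1.

## III. Construction of paths and stars below the thresholds

Fix almost orthogonal terminals and work under $\mathbb P_{\mathbf x}$. By Lemma 2, it suffices to succeed with probability $1-e^{-N/k^{10}}$.

We start from a reference network with free vertices $c_1,\dots,c_b$. Each edge is *owned* by one of its free endpoints.

- For Theorem 1, let $b=\lceil(1+\varepsilon)n\rceil$ and $\ell=d(x_1,x_2)/b$. Place the $c_j$ on the geodesic at distances $\ell,2\ell,\dots,(b-1)\ell,(b-\frac12)\ell$ from $x_1$. Each vertex owns the edge before it, and $c_b$ also owns the last edge.
- For Theorem 2, let $b=1$. The normalized barycenter $c_1$ owns all $y$ edges, and $\ell=L_y+o(1)$ is their total length.

Every vertex owns length $\ell$. With $\Lambda=k\ell$ we have
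$$\Lambda\to\infty,\qquad\Lambda=O(k),\qquad h\ell\le(1-\varepsilon/3)\ln\Lambda,\qquad a=O(\Lambda^{-1}\ln\Lambda).\tag{6}$$
For stars this is immediate. For paths with $a\ge1/k$, use $\Lambda\ge1/a$ and $h\ell\le(1+o(1))\ln(1/a)/(1+\varepsilon)$. If $a<1/k$, then $b=1$ and $h\ell\le1$.

In this section set
$$\gamma=\frac{\varepsilon}{100},\quad M=\ln^2\Lambda,\quad s=\frac{\Lambda^{1-\gamma}}k,\quad\rho=M^{-2},\quad\eta=\frac1{kM},\quad r=\frac\eta M.$$
Split the orthogonal complement of the terminals as $U\oplus U'$, with $\dim U'=\lfloor\gamma N\rfloor$. We look for unnormalized vertices
$$w_j=c_j+s(\rho v+u_j),\qquad v,u_1,\dots,u_b\text{ orthonormal in }U.$$
The vector $v$ will handle the patterns that are nearly tight at a terminal. The vectors $u_j$ will avoid almost all other patterns. The space $U'$ is reserved for a final exact correction.

### A. Reduction to a small deficit

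For an edge $e$ with owner $j$ and other endpoint $i$, put $w(\lambda)=(1-\lambda)w_i+\lambda w_j$. Call $e$ *outer* if $w_i$ is a terminal, and *inner* otherwise. Let $\omega(\lambda)=\lambda$ on outer edges and $\omega=1$ on inner edges. The *deficit* of a pattern is
$$D_e(\xi)=\sup_{0<\lambda\le1}\frac{\kappa|w(\lambda)|-\xi\cdot w(\lambda)}{\omega(\lambda)}.$$
On an outer edge we have $\xi\cdot w_i\ge\kappa$, $w_i\cdot w_j>0$ and $|w(\lambda)|\ge w(\lambda)\cdot w_i$. Hence
$$D_e\le-\xi\cdot\big(w_j-(w_i\cdot w_j)w_i\big).\tag{7}$$

We need a Lipschitz substitute for $D_e$. On an outer edge the quotient equals
$$\kappa\,\frac{|w(\lambda)|-1+\lambda}{\lambda}-\frac{1-\lambda}{\lambda}(\xi\cdot w_i-\kappa)-\xi\cdot w_j.$$
The first term is $Ck$-Lipschitz in $\lambda$, and the rest is nondecreasing. Define $\tilde D_e$ by restricting the supremum to $\lambda\ge k^{-3}$ and adding $Ck^{-2}$. On inner edges let $\tilde D_e=D_e$. Then $D_e\le\tilde D_e\le D_e+\eta/2$, and $\tilde D_e$ is $Ck^3$-Lipschitz in $\xi$.

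Let $\tilde D_j$ be the maximum of $\tilde D_e$ over the edges at $j$. Suppose vectors $\Delta_j\in U'$ satisfy $\xi^\mu\cdot\Delta_j\ge\tilde D_j(\xi^\mu)$ for all $\mu$ and $j$. Then the network through the normalized points $w_j+\Delta_j$ lies in $S$. Indeed, all deficits are made up, and the orthogonal displacements only increase $|w(\lambda)|$, which helps because $\kappa<0$.

Such vectors come from the usual proof of Gardner's bound [23].

**Lemma 4.** *Let $G$ be a standard Gaussian $P\times m$ matrix with $m$ large, and let $\sum_\mu\mathbb E(\beta_\mu-rZ)_+^2\le r^2m/4$. With probability at least $1-e^{-m/9}$, there is $\Delta$ with $|\Delta|\le r$ and $G\Delta\ge\beta$.*

*Proof.* By separation, $\Delta$ exists if $|G^\top f|-f\cdot\beta/r\ge0$ for all unit $f\ge0$. The minimum over $f$ is 1-Lipschitz in $G$. By Gordon's inequality its mean is at least $\sqrt{m-1}-\sqrt m/2$. ∎

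Define
$$\Psi=\min_{v,u_1,\dots,u_b}\ \max_j\Big(\sum_\mu\mathbb E_Z\big(\tilde D_j(\xi^\mu)-rZ\big)_+^2\Big)^{1/2}.$$
This is $Ck^3$-Lipschitz in the pattern matrix and does not involve its $U'$ components. We shall prove that
$$\Psi=o(1)\,r\sqrt N\quad\text{w.h.p.}\tag{8}$$
Concentration then gives $\Psi\le r\sqrt{\dim U'}/2$ with probability $1-e^{-N/k^9}$. Lemma 4, applied at each vertex, completes the construction. The vertices have moved by $O(s+r)=o(\ell)$, which gives the length bound in Theorem 1.

### B. Where patterns hit the network

Fix $v,u_1,\dots,u_b$ and consider one planted pattern $\xi$. Its density is at most $1+o(1)$ times the Gaussian one. Its *mark* is its projection on the span of the terminals. We use the following terms.

- The pattern *hits* $e$ if $D_e>-\eta$. If $j$ owns $e$, this event reads $\xi\cdot u_j<-t_e$, where $t_e\in[-\infty,\infty)$ depends only on the mark, $\xi\cdot v$ and, for inner $e$, $\xi\cdot u_{j-1}$.
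- On an outer edge, $t_e=\rho\,\xi\cdot v-\theta_e$, where $\theta_e$ depends only on the mark. Put $\theta=\max_{e\text{ outer}}\theta_e$. The pattern is *close* if $\theta>-2$.
- For a path, the *label* of the pattern is $j$ if minus its mark lies at an angle in $((j-1)\ell,j\ell]$ from $x_1$. The first and last intervals are extended equally to cover the circle. For a star the label is 1.
- A hit of $e$ is *stray* in two cases. In the first, $\xi$ is close and $e$ is inner. In the second, $\xi$ is not close, and either $t_e<1$ or the label of $\xi$ does not own $e$.

**Lemma 5.**

*(i) The masses of the hits of the edges owned by one vertex sum to at most $(1+o(1))h\ell+o(1)$. For $g\ge0$, the event $\{D_e>-g\}$ has mass at most $Ce^{Ckg}\ln\Lambda$.*

*(ii) For $T\ge1$, the hits of $e$ with $t_e<T$ have mass at most $C(T+M)\Lambda^{\gamma-1}\ln\Lambda$.*

*(iii) $\alpha\,\mathbb E[(1+\theta_+^2);\ \text{close}]\le\Lambda^{-1/2}$.*

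*(iv) $\alpha\,\mathbb E[1+(kD_e)_+^2;\ \text{stray hit of }e]\le\Lambda^{-1/3}$.*

*Proof.* Part (i) follows from (1), (3) and (6), since $k\eta\to0$ and $s=o(\ell)$.

For the rest, cut the arc of $e$ into $O(\Lambda)$ equal pieces of length at most $1/k$. Locate each hit in a piece where the supremum defining $D_e$ is approached. If that piece starts at $\hat w$ with unit tangent $\tau$, then
$$\xi\cdot\hat w\le\kappa+2(1+|\xi\cdot\tau|)/k.$$
By (1) this event has mass $O(a)$. Under the Gaussian law, $\xi\cdot\hat w$ is independent of the components orthogonal to $\hat w$. So for any unit vector $z$, the part of the event where
$$|\xi\cdot z-\kappa\,\hat w\cdot z|>x\qquad\text{or}\qquad\xi\cdot\hat w<\kappa-x/k\tag{9}$$
has mass $O(ae^{-cx})$.

Call a mass *negligible* if it is smaller than every power of $1/\Lambda$. Up to negligible mass, we may assume that (9) fails with $x=M$ for any bounded number of vectors $z$ per piece. Taking $z=\tau$ gives
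$$D_e\le CM/(k\,\omega(\lambda))\tag{10}$$
at the location $\lambda$ of the hit. By (7) and (9), $\alpha\mathbb E(kD_e)_+^4\le\Lambda^C$. Negligible events therefore do not affect (iv), by Cauchy–Schwarz.

*(ii).* We have $\kappa\,\hat w\cdot u_j\le-c\lambda\Lambda^{1-\gamma}+1$. Up to negligible mass, a hit with $\xi\cdot u_j>-2T$ thus has $\lambda\le C(T+M)\Lambda^{\gamma-1}$. This leaves $C(T+M)\Lambda^\gamma$ pieces, each of mass $O(a)$. When $t_e<T$, at least half of the conditional probability of $\{\xi\cdot u_j<-t_e\}$ comes from $\xi\cdot u_j>-2T$. This proves (ii).

*(iii).* Let $\theta_e>-2$. Independently of the mark, with probability at least $c$ we have $\xi\cdot v\le0$ and $\xi\cdot u_j\in(-3,-2)$. The pattern then hits $e$, and the argument for (ii) applies with $T=2$. So these marks have mass $O(M\Lambda^{\gamma-1}\ln\Lambda)$, and we may assume $\lambda\le CM\Lambda^{\gamma-1}$.

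Let $z$ be the unit tangent of the reference edge at its terminal. By (7), $\theta_e\le1+C\Lambda^\gamma|\xi\cdot z|$. By (9), $|\xi\cdot z|\le C\lambda\Lambda+M$. Hence $\theta_e\le CM\Lambda^{2\gamma}$, and the exceptions contribute negligibly by (9) and Cauchy–Schwarz. The total is $O(M^3\Lambda^{5\gamma-1}\ln\Lambda)$.

*(iv).* Consider first a hit whose label does not own $e$. By (9), the angle of minus the mark is within $CM/k$ of the angle of $\hat w$. So the hit lies within $CM/k$ of a free vertex. Such hits have mass $O(aM)$ and $\omega(\lambda)\ge1/2$.

On inner edges, the remaining stray hits have mass at most $2\Lambda^{-1/2}$ by (ii) and (iii), and $\omega=1$. In both cases (10) gives the required bound.

There remain outer edges, with $\xi$ not close and $t_e<1$. This forces $|\xi\cdot v|>M^2$. As in (ii), we lose only a factor 2 by assuming $\xi\cdot u_j>-2$. Then (9) gives $k\,\hat w\cdot u_j\le M+2$. Since $\hat w\cdot v=\rho\,\hat w\cdot u_j$, it also gives $|\xi\cdot v|\le2M$. So this case is negligible. ∎

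### C. Planting the free vertices

By Lemma 5(iii), w.h.p. there are at most $2N\Lambda^{-1/2}$ close patterns, and they satisfy $\sum\theta_+^2\le2N\Lambda^{-1/2}$. Their $U$ components form a Gaussian matrix with least singular value at least $\sqrt N/2$. The equations $\xi\cdot v_0=\theta_+$, for close $\xi$, therefore have a solution in $U$ of norm at most $3\Lambda^{-1/4}<\rho$. Adding an orthogonal component gives a unit vector $v\in U$ with
$$\rho\,\xi\cdot v=\theta_+\qquad\text{for all close }\xi.$$

Let $U_0\subset U$ be the orthogonal complement of $v$ and of the close patterns. Then $\dim U_0\ge(1-2\gamma)N$. Condition on everything except the $U_0$ components of the other patterns. These form a standard Gaussian matrix $G$.

We now tilt the law of $G$. For $t\ge1$ define a probability density with respect to $\mathcal N(0,1)$ by
$$f_t(z)\propto\mathbf 1_{z\ge-t}\Big(1+\frac{\varphi(t)}{\varphi(0)-\varphi(t)}\mathbf 1_{z<0}\Big).$$
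It has mean zero, satisfies $f_t\le4$, and equals $1-\mathbf 1_{z<-t}+O(\varphi(t))$. Balancing weights in a second moment is the idea of Achlioptas and Peres [21]. Related arguments for Gaussian patterns appear in [11, 22].

Draw a uniform orthonormal frame $u_1,\dots,u_b$ in $U_0$. For a pattern of label $j$ that is not close, let $t$ be the least $t_e$ among the edges owned by $j$ that have $t_e\ge1$. Draw its row with density $f_t(\xi\cdot u_j)$, or with density 1 if there is no such edge. Call the resulting matrix $G'$.

**Lemma 6.** *The matrices can be coupled so that $\mathbb E\|G-G'\|_F^2=o_N(N)$.*

*Proof.* By Talagrand's inequality, it suffices to show that $G'$ has expected relative entropy $o_N(N)$. Apply the chain rule to the labels in increasing order. By convexity, we may condition the $j$th term also on $u_1,\dots,u_{j-1}$, and then on the components of its rows along these vectors. Those components are still standard Gaussian, and they determine the thresholds $t_\mu$. The vector $u_j$ remains uniform on a sphere in dimension $d_0=\dim U_0-j+1$.

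Relative entropy is at most the logarithm of the second moment of the density. So the $j$th term is at most
$$\ln\mathbb E_q\exp\sum_\mu C_{t_\mu}(|q|),\qquad C_t(q)=\mathbb E[f_t(Z)f_t(Z')]-1.$$
Here the sum is over the tilted rows of label $j$, and $Z,Z'$ have correlation $q$. The variable $q$ is the overlap of two uniform unit vectors, with density $O(\sqrt N)(1-q^2)^{(d_0-3)/2}$. The term is thus $O(\ln N)$ provided that
$$\sum_\mu C_{t_\mu}(q)\le-\frac{d_0-3}2\ln(1-q^2)\qquad(0\le q<1).\tag{11}$$
It is always at most $P\ln4$, so it suffices to verify (11) w.h.p.

By (2),
$$C_t(q)\le\Phi(-t)\big(e^{-t^2(1-q)/4}+Ct\varphi(t)\big).$$
The factor $\Phi(-t_e)$ is the conditional probability of a hit in the untilted law. Put $q_0=1-\Lambda^{-2+5\gamma}$ and split the sum at $t=T=\Lambda^{1-2\gamma}$. By Lemma 5(ii) and the law of large numbers, the terms with $t<T$ contribute $o(1)N$. For $t\ge T$ we have $t^2(1-q_0)\ge\Lambda^\gamma$. Lemma 5(i) and (6) now give
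$$\sum_\mu C_{t_\mu}(1)\le(1-\varepsilon/4)N\ln\Lambda,\qquad\sum_\mu C_{t_\mu}(q_0)=o(1)N.$$

Since $f_t$ has mean zero, the Hermite expansion of $C_t$ has nonnegative coefficients and starts at $q^2$. For $q\le q_0$ this gives $C_t(q)\le(q/q_0)^2C_t(q_0)$, and (11) follows. For $q>q_0$, the right side of (11) is at least $(1-5\gamma)N\ln\Lambda$, which exceeds $\sum_\mu C_{t_\mu}(1)$. ∎

### D. The remaining deficit

By Lemma 6 and the Lipschitz property, it suffices to prove (8) for $G'$, using the planted frame. In that frame the coordinates of the patterns are i.i.d., with moments bounded in $N$. By the law of large numbers and the bounded degree of the vertices, it suffices to show for each edge that
$$\alpha\,\mathbb E(\tilde D_e-rZ)_+^2=o(r^2).$$

A pattern that is not close has density at most 4 with respect to the untilted law. By construction, all its hits are stray.

A close pattern hits no outer edge, and it has $\xi\cdot u_j=0$ and $\xi\cdot v\ge0$. On an inner edge, $D_e$ is nonincreasing in $\xi\cdot v$, $\xi\cdot u_i$ and $\xi\cdot u_j$. In the untilted law all three are negative with probability $1/8$. So on inner edges, close patterns contribute at most 8 times their untilted contribution.

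By Lemma 5(iv), hits therefore contribute $O(\Lambda^{-1/3}k^{-2})=o(r^2)$.

A pattern that does not hit $e$ has $\tilde D_e\le-\eta/2$. It contributes at most $r^2Z^2$, and only if $|Z|>M/2$ and $D_e>-r|Z|-\eta$. By Lemma 5(i), and by (iii) for close patterns, the total is at most
$$Cr^2\ln\Lambda\ \mathbb E\big[Z^2e^{C|Z|};\,|Z|>M/2\big]=o(r^2).$$
This proves (8) and completes the proofs of Theorems 1 and 2. ∎

## IV. Disconnection

Plant one solution $x$ and put $\vartheta=2/k$. Define
$$\Psi=\min_{d(w,x)=\vartheta}\Big(\sum_\mu(\kappa-\xi^\mu\cdot w)_+^2\Big)^{1/2}.$$
This is 1-Lipschitz in the patterns. Let $Y$ be a standard Gaussian conditioned on $Y\ge\kappa$, and let $Y'=Y\cos\vartheta+Z\sin\vartheta$. Writing $\Psi$ as a distance to $[\kappa,\infty)^P$ and applying Gordon's inequality gives
$$\liminf_N\frac{\mathbb E\Psi}{\sqrt N}\ge\big(\alpha\,\mathbb E(\kappa-Y')_+^2\big)^{1/2}-\sin\vartheta.$$

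The density of $Y'$ at $t$ is $\varphi(t)\,\Phi((t\cos\vartheta-\kappa)/\sin\vartheta)/(1-p)$. Substitute $t=\kappa+z/k$. Fatou's lemma and one integration by parts give
$$\liminf_{k\to\infty}k^2\alpha\,\mathbb E(\kappa-Y')_+^2\ge a\int_{-\infty}^0z^2e^z\,\Phi(1+z/2)\,dz=a\,(2-8\Phi(-1)).$$
This exceeds 4 under the hypothesis of Theorem 3. Hence $\mathbb E\Psi\ge c\sqrt N/k$, and $\Psi>0$ except with probability $2e^{-cN/k^2}$.

By Lemma 2, a typical solution has no solution at distance exactly $2/k$. Its component therefore lies in a cap of that radius. Such a cap has volume at most $(2/k)^N$, which by Lemma 1 is an exponentially small fraction of $\mathrm{vol}(S)$. This proves Theorem 3. ∎

## V. Arbitrary patterns

Let $\beta=c_0k^{-4}$ with $c_0$ a small absolute constant, and let $g,g'$ be independent $\mathcal N(0,I_N/N)$ vectors. Define
$$\mathcal K=\{(z,z'):\ (\xi^\mu\cdot z)^2+(\xi^\mu\cdot z')^2\le(k-1/k)^2\ \text{ for all }\mu\}.$$
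By Gaussian correlation, if $c$ is small relative to $c_0$,
$$\mathbb P((g,g')\in\mathcal K)\ge(1-e^{1-k^2/2})^P\ge e^{-\beta N}.$$
If $(g,g')\in\mathcal K$ and $|g|\ge1-k^{-2}$, then $g/|g|\in S$. Hence $\mathrm{vol}(S)\ge e^{-\beta N}/2$.

By concentration, all pairs of unit vectors $(x,x')$ outside a set of volume $e^{-4\beta N}$ have two properties: $|x\cdot x'|\le C\sqrt\beta$, and $(x,x')$ lies within $C\sqrt\beta$ of some $(z,z')\in\mathcal K$. The exceptions form a fraction at most $4e^{-2\beta N}$ of $S^2$.

Take any other pair of solutions and consider the Euclidean polygon $x,z,z',x'$.

- At $(1-\lambda)x+\lambda z$, all stabilities are at least $-k(1-\lambda k^{-2})$, and the norm is at least $1-C\lambda\sqrt\beta$. The last segment is symmetric.
- At $(1-\lambda)z+\lambda z'$, put $\nu=\sqrt{(1-\lambda)^2+\lambda^2}$. All stabilities are at least $-k(1-k^{-2})\nu$, and the norm is at least $(1-C\sqrt\beta)\nu$.

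For small $c_0$ we have $C\sqrt\beta\le k^{-2}$, so the radial projection of the polygon lies in $S$. This proves Theorem 4. ∎
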